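# Minimax Sure Screening of Fixed Effects in Ultrahigh-dimensional Linear Mixed Models with Arbitrary Random Effects and Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust screening of fixed effects in a linear mixed model must remove the random effects without spreading the outliers. Ghosh and Thoresen (2026) proved a sure screening theorem for a procedure that first whitens the data and then fits robust marginal regressions. Their theorem concerns uncontaminated data, and it assumes concentration of the marginal estimators and accuracy of a covariance proxy. We show that one altered entry per cluster can defeat that procedure. We then propose a screening statistic that profiles the random effects out of a bounded loss. It has finite-sample sure screening and size guarantees, needs no estimate of the variance components, and withstands adversarial replacement of a fraction $\delta$ of the entries of every variable. For symmetric covariates, a signal of order $\sqrt{\log p/n}+\delta$ suffices, with no moment condition on the errors. When the covariates vary independently within clusters, this holds for arbitrary random effects, with constants free of the number of clusters, their sizes and the random-effects design, provided a fixed fraction of the degrees of freedom remains. We obtain the corresponding rates for general sub-Gaussian and heavy-tailed covariates, and prove matching minimax lower bounds in all three cases.

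**Keywords:** Mixed models; sure independence screening; cellwise contamination; minimax optimality.

## 1 Introduction

Linear mixed models (LMMs) describe clustered and longitudinal data through fixed effects (FEs) common to the population and random effects (REs) specific to each cluster (Laird and Ware, 1982). In genomic and biomedical studies, the number $p$ of candidate FEs is often far larger than the number $n$ of observations. A usual first step is then sure independence screening (SIS), which keeps the covariates most strongly associated with the response (Fan and Lv, 2008). Since such data often contain gross errors, robust versions of SIS have been developed for independent observations, based on ranks (Li et al., 2012) or on the density power divergence (DPD) (Ghosh and Thoresen, 2021; Ghosh et al., 2023).

For LMMs, the most general robust screening result known to us is due to Ghosh and Thoresen (2026), hereafter GT. Their procedure, DPD-SISP, whitens each cluster using a proxy for the RE covariance and ranks the covariates by their marginal minimum DPD slopes. Their Theorem 4.2 shows that it retains all signals of order $n^{-\kappa}$ in a set of size $O(n^{2\kappa}\lambda_{\max}(\Sigma^*))$, where $\Sigma^*$ is the second moment matrix of the exactly whitened covariates. Besides the signal condition (B3), the theorem assumes exponential concentration of the slopes (B1), accuracy of the proxy (B2), and a bound on the sum of squared population slopes (B4). Their sufficient conditions for (B2) require an $n^{-\kappa}$-consistent proxy, and force bounded cluster sizes when the error variance is fixed. The bound invoked for (B1) needs the number of clusters to diverge (Bratsberg et al., 2022). The theorem does not allow contamination. GT list more general dependence and contamination, finite-sample behavior and optimal thresholds as open directions.

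Without REs, the cost of contamination is well understood. A covariance can be estimated with contamination error $\delta$ for Gaussian data (Chen et al., 2018; Loh and Tan, 2018), and $\delta^{1-2/\nu}$ under $\nu$ moments (Lugosi and Mendelson, 2021; Oliveira and Rico, 2024). These results do not transfer to LMMs, because linear transformations propagate outliers (Alqallaf et al., 2009; see also Agostinelli and Yohai, 2016). Whitening can multiply the contamination fraction by the cluster size. Even the shortest contrasts that eliminate $q$ generic REs multiply it by $q+1$.

In this paper, we show that no such factor is necessary. Our procedure, profile trimmed SIS (PT-SIS), attains both conclusions of GT's theorem without assumptions of the type (B1), (B2) or (B4). It does so uniformly over adversarial contaminations of the response, of every FE covariate and of the RE design. The guarantees cover a few large clusters as well as many small ones. They also cover crossed designs with a number of REs proportional to $n$. Matching lower bounds show that the admissible orders of $\log p$ and $\delta$ cannot be improved by any method, even when the REs are known to be zero. For fixed $q$, the computation takes $O(np)$ operations.

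The ingredients of our statistic have earlier sources. Robust prediction of REs goes back to Fellner (1986). The truncated quadratic loss and its mean-shift form are studied by She and Owen (2011), and related trimmed criteria appear in Zheng et al. (2021) and Raymaekers and Rousseeuw (2024). Obtaining a robust covariance as a difference of two robust variances is the idea of Gnanadesikan and Kettenring (1972), which Gather and Guddat (2008) suggested for SIS. Fan and Li (2012) and Li et al. (2022) showed that a fixed proxy suffices for penalized estimation from clean data. Our contribution is the screening theory under contamination. Its main step is to show that, for symmetric covariates, trimming at a constant level changes each signal by at most a constant *factor*, whatever the RE design.

## 2 Model Framework and Notation

We observe $m$ clusters of sizes $n_1,\dots,n_m$, with $n=\sum_i n_i$, from the model $y_i=X_i\beta+Z_ib_i+\varepsilon_i$, where $\beta\in\mathbb R^p$ and $b_i\in\mathbb R^q$. In stacked form,
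$$
y=X\beta+Zb+\varepsilon,\qquad Z=\operatorname{diag}(Z_1,\dots,Z_m).
$$
The case $m=1$ is allowed, so that $Z$ can be any matrix. We write $x_j$ for the $j$-th column of $X$ and $z_k^\top$ for the $k$-th row of $Z$. The active set is $\mathcal S_0=\{j:\beta_j\neq0\}$, with $s=|\mathcal S_0|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

A **$\delta$-contamination** replaces at most $\delta n$ entries of $y$, at most $\delta n$ entries of each $x_j$, and at most $\delta n$ rows of the matrices $Z_i$ in total. The positions may differ between variables. Positions and values may be chosen after seeing all the data. In particular, every row of every cluster may be affected.

A **proxy** is a nonrandom positive definite $q\times q$ matrix $P$, or the flat proxy $P=\infty$, for which $P^{-1}=0$. Put $W=\operatorname{diag}(W_i)$ with $W_i=(I+Z_iPZ_i^\top)^{-1/2}$. For $P=\infty$, let $W$ be the projection onto the orthogonal complement of the columns of $Z$. In both cases $\|W\|\le1$ and
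$$
\|Wv\|^2=\min_b\Big\{\|v-Zb\|^2+\sum_i b_i^\top P^{-1}b_i\Big\}.\tag{1}
$$
The matrix $W$ always refers to the uncontaminated $Z$. When $\operatorname{Cov}(b_i)=\Psi$ and $\operatorname{Cov}(\varepsilon_i)=\sigma^2I$, the oracle proxy is $P^*=\Psi/\sigma^2$.

We consider two dependence structures.

- **(D1)** (Small clusters) The tuples $(X_i,Z_i,b_i,\varepsilon_i)$ are independent, $n_i\le\ell$, and $P$ is arbitrary. Put $X^\circ=X$ and $u=Zb+\varepsilon$.
- **(D2)** (Unrestricted REs) $Z$ is nonrandom, $P=\infty$, and $X=X^\circ+ZA$, where $EX^\circ=0$ and the $n$ rows of $(X^\circ,\varepsilon)$ are independent. The vector $b$ and the matrix $A$ are arbitrary and may depend on $(X^\circ,\varepsilon)$. Put $u=\varepsilon$ and $\ell=1$.

Condition (D1) is the regime of GT's sufficient conditions. It permits any dependence within a cluster, baseline covariates, and columns shared by $X_i$ and $Z_i$. Condition (D2) places no restriction on $m$, $n_i$ or $q$. Its REs need no moments and may be correlated with the covariates.

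In either case, let $y^\circ=X^\circ\beta+u$ and define
$$
\Gamma=n^{-1}E[X^{\circ\top}W^2X^\circ],\qquad \rho_j=(\Gamma\beta)_j .
$$
We call $\rho_j$ the marginal signal of covariate $j$. Under (D1) with $P=P^*$, the matrix $\Gamma$ is GT's $\Sigma^*$. Under (D2) with rows of common covariance $\Sigma$, it equals $(1-\operatorname{rank}(Z)/n)\Sigma$.

## 3 Proposed Robust Screening of Fixed-Effects Covariates

### 3.1 Whitening and the Propagation of Outliers

With a Gaussian working density and $\alpha>0$, DPD-SISP minimizes, up to an increasing affine transformation,
$$
\sigma^{-\alpha}\Big[\frac{\alpha}{(1+\alpha)^{3/2}}-\frac1n\sum_{k=1}^n\exp\Big\{-\frac{\alpha\,((Wy)_k-\beta_0-\beta_1(Wx_j)_k)^2}{2\sigma^2}\Big\}\Big]\tag{2}
$$
over $(\beta_0,\beta_1,\sigma)$. It retains $j$ when $|\beta_1|$ is large. This fit resists outliers among the whitened observations, but the protection does not extend to the recorded ones.

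**Proposition 3.1.** *Consider a random-intercept model with $m$ clusters of size $\ell$, where $1/m+1/\ell<\alpha(1+\alpha)^{-3/2}$, and any proxy $P\in(0,\infty)$. For every data set, every $j$ and every $\gamma>0$, one can change one entry of $x_j$ per cluster so that every global minimizer of (2) has $|\beta_1|<\gamma$.*

All proofs are in Appendix A. For example, with $\alpha=0.3$ and ten clusters of any common size $\ell\ge10$, ten altered entries hide any covariate, however strong its effect. This remains true with the oracle proxy.

### 3.2 The PT-SIS Algorithm

We apply a bounded loss to the recorded observations first, and eliminate the REs afterwards. For $B>0$, replace (1) by
$$
D(v)=\min_b\Big\{\sum_{k=1}^n\min\{(v_k-z_k^\top b)^2,B^2\}+\sum_i b_i^\top P^{-1}b_i\Big\}.\tag{3}
$$
For a step $h>0$, the screening statistic is
$$
T_j=\frac{D(y+hx_j)-D(y-hx_j)}{4nh}.\tag{4}
$$
At $B=\infty$ it equals $n^{-1}\langle Wx_j,Wy\rangle$. We write $T_j$ for its value on the clean data and $\widehat T_j$ for its value on the observed data.

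> **Algorithm 1: PT-SIS**
>
> **Input:** observed data, proxy $P$, signal level $\gamma$, and tuning parameters $B,h$.
>
> 1. For $j=1,\dots,p$, compute $\widehat T_j$ from (3) and (4).
> 2. Return $\widehat{\mathcal S}(\gamma)=\{j:|\widehat T_j|\ge\gamma/4\}$.

**Remark 3.1 (Computation).** Criterion (3) is a sum over clusters. Each term is computed exactly by one ridge or least-squares fit for each subset of the cluster. Under (D2), if all $n_i\ge2q$, we may first cut the clusters into blocks of sizes between $2q$ and $4q$, each with its own RE. This preserves (D2) and gives $\operatorname{rank}(Z)\le n/2$. For rows of common covariance, it changes $\Gamma$ by a factor of at most two. The total cost is then $np\,2^{O(q)}$, and no local optimization is involved.

## 4 Theoretical Guarantees for the PT-SIS

### 4.1 Population-level Justification under General LMMs

We assume that the entries of $X^\circ$ and $X^\circ\beta$ have second moments at most $K^2$, together with one of the following conditions.

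- **(T1)** (Symmetric covariates) For each $j$, we have $\Gamma_{jj}\ge\iota>0$, and there is a number $\theta_j$ such that the law of $(Z,\,u,\,X^\circ\beta-\theta_jx_j^\circ,\,x_j^\circ)$ is unchanged when its last component changes sign. Further, for a fixed function $\varphi$ with $\varphi(t)\to0$ as $t\to\infty$, all entries $x$ of $X^\circ$ and $u_k$ of $u$ satisfy $E[x^2\mathbf 1\{|x|>t\}]\le\varphi(t)$ and $\Pr(|u_k|>t)\le\varphi(t)$.
- **(T2)** (Sub-Gaussian tails) $E[u\mid X^\circ,Z]=0$, and each entry $v$ of $(y^\circ,X^\circ)$ satisfies $E\exp(v^2/K^2)\le2$.
- **(T3)** (Heavy tails) $E[u\mid X^\circ,Z]=0$, and each such entry satisfies $E|v|^\nu\le K^\nu$, for a fixed $\nu>2$.

If $X^\circ$ is independent of $(Z,u)$, the symmetry in (T1) holds when its rows are independent copies of a centered elliptical vector. It also holds when its columns are independent and symmetric. The errors in (T1) may be skewed and need not have a mean. Conditions (T2) and (T3) involve no symmetry.

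Throughout, $c$ and $C$ denote positive constants depending only on $K,\ell,\iota,\varphi$ and $\nu$. In particular, under (D2) they do not depend on $Z$, $b$, $m$, $n_i$ or $q$.

**Theorem 4.1.** *Assume (T1), and either (D1) or (D2).*

*a) We have $\rho_j=\theta_j\Gamma_{jj}$. Under (D1), $\theta_j$ equals GT's population DPD slope $\beta^M_{j1,\alpha}$, for every $\alpha\ge0$ and every working density for which that slope is uniquely defined.*

*b) There are constants $B$ and $h$ such that $|ET_j-\rho_j|\le|\rho_j|/2$ for all $j$.*

Part (a) shows that under (D1) and (T1), a lower bound on $|\rho_j|$ is equivalent, up to constants, to GT's signal condition (B3). This holds even if $P$ is far from $P^*$. Part (b) shows that the bias shrinks with the signal. We can therefore keep $B$ bounded as $\gamma\to0$, which gives a linear dependence on $\delta$.

### 4.2 Sure Screening Property of the PT-SIS: General Results

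For $0<\gamma\le1$, define
$$
\bar\delta(\gamma)=\begin{cases}\gamma&\text{under (T1)},\\ \gamma/\log(2/\gamma)&\text{under (T2)},\\ \gamma^{\nu/(\nu-2)}&\text{under (T3)},\end{cases}
\qquad R(\gamma)=\min\{\gamma^2,\bar\delta(\gamma)\}.
$$
Thus $R(\gamma)=\gamma^2$, except under (T3) with $\nu<4$. The following is our main result.

**Theorem 4.2.** *Assume (D1) or (D2), and one of (T1)–(T3). There are a constant $h$ and a choice of $B$ with $B^2\asymp\gamma/\bar\delta(\gamma)$, depending only on $\gamma$ and the constants in the assumptions, such that the following hold for all $n$ and $p$ whenever $\delta\le c\,\bar\delta(\gamma)$.*

*a) If $\min_{j\in\mathcal S_0}|\rho_j|\ge\gamma$, then*
$$
\Pr\big(\mathcal S_0\subseteq\widehat{\mathcal S}(\gamma)\text{ for every }\delta\text{-contamination}\big)\ge1-Cs\exp\{-cnR(\gamma)\}.
$$

*b) With probability at least $1-Cp\exp\{-cnR(\gamma)\}$, for every $\delta$-contamination,*
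$$
\widehat{\mathcal S}(\gamma)\subseteq\{j:|\rho_j|\ge\gamma/12\}\qquad\text{and}\qquad|\widehat{\mathcal S}(\gamma)|\le144K^2\gamma^{-2}\lambda_{\max}(\Gamma).
$$

To compare with GT, take $\gamma\asymp n^{-\kappa}$ and suppose $R(\gamma)=\gamma^2$. Their failure probabilities are $Cs(R_n+\widetilde R_n)$ and $Cp(R_n+\widetilde R_n)$, for sequences postulated in (B1) and (B2). Theorem 4.2 gives these bounds with $R_n=\exp(-cn^{1-2\kappa})$ and $\widetilde R_n=0$, and does so under contamination. Under (D1) and their bounded-eigenvalue condition (A1), we have $\Gamma\preceq n^{-1}EX^\top X\preceq C_M\Sigma^*$, with $C_M$ the constant in (A1). Our size bound is then of at most their order, without assuming (B4).

Solving the conditions $\log p\le cnR(\gamma)$ and $\delta\le c\bar\delta(\gamma)$ for $\gamma$ gives the following signal levels.

| Condition | Order of the required signal |
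|---|---|
| (T1) | $\sqrt{\log p/n}+\delta$ |
| (T2) | $\sqrt{\log p/n}+\delta\log(1/\delta)$ |
| (T3) | $\sqrt{\log p/n}+(\delta+\log p/n)^{1-2/\nu}$ |

### 4.3 On the Choice of the Proxy Matrix

The flat proxy is natural for covariates that vary within clusters. A covariate in the column space of $Z$ calls for a finite proxy, since its coefficient is not identifiable when $b$ is unrestricted.

Without symmetry, a signal that is visible at $P^*$ can vanish at another proxy. Even then, $P^*$ need not be estimated: we may screen with many proxies and pool the results. Let $\mathcal P$ be a $\gamma/(2K^4)$-net of $\{0\prec P\preceq KI\}$, with $|\mathcal P|\le C\gamma^{-q^2}$. Let $\widehat{\mathcal S}^{\cup}$ be the union of the sets $\widehat{\mathcal S}(\gamma/2)$ over $P\in\mathcal P$. In this subsection, constants may also depend on $q$.

**Theorem 4.3.** *Assume (D1) and either (T2) or (T3). Suppose that $\|Z_i\|\le K$, $0\prec P^*\preceq KI$ and $\delta\le c\bar\delta(\gamma)$. The following hold simultaneously for all $\delta$-contaminations.*

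*a) If $\min_{j\in\mathcal S_0}|(\Sigma^*\beta)_j|\ge\gamma$, then $\mathcal S_0\subseteq\widehat{\mathcal S}^{\cup}$ with probability at least $1-Cs\exp\{-cnR(\gamma)\}$.*

*b) $|\widehat{\mathcal S}^{\cup}|\le C\gamma^{-2}\lambda_{\max}(\Sigma^*)$ with probability at least $1-Cp|\mathcal P|\exp\{-cnR(\gamma)\}$.*

The size bound contains no factor $|\mathcal P|$. Thus the pooled rule has the signal condition and the order of model size of the rule that knows the variance components.

### 4.4 Sure Screening under the Gaussian LMM

In the Gaussian case we can drop independence of both rows and clusters, and use a finite proxy with large clusters. Here $X^\circ=X$ and $u=Zb+\varepsilon$.

**Theorem 4.4.** *Let $Z$ be nonrandom and let $P$ be any proxy. Assume the following.*

*i) $X$ is centered Gaussian with $E[x_jx_l^\top]=\Sigma_{jl}\Omega$, for a correlation matrix $\Sigma$ and an $n\times n$ covariance matrix $\Omega$.*

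*ii) $u$ is centered Gaussian and independent of $X$.*

*iii) $\|W\Omega W\|\le K^2$, $\|\operatorname{Cov}(Wy)\|\le K^2$ and $\operatorname{tr}(W\Omega W)\ge\iota n$.*

*Then all conclusions of Theorems 4.1 and 4.2 hold, with $\theta_j=(\Sigma\beta)_j$, $\bar\delta(\gamma)=\gamma$ and $R(\gamma)=\gamma^2$.*

In the standard LMM, $\|\operatorname{Cov}(Wu)\|\le\max\{\sigma^2,\|P^{-1/2}\Psi P^{-1/2}\|\}$ for all cluster sizes; compare Li et al. (2022). Hence the proxy need only dominate a fixed multiple of $\Psi$.

### 4.5 Optimality of the Guarantees

The next result applies to all screening rules, marginal or not. The constants $K,\iota,\varphi$ are given suitable fixed values, depending at most on $\nu$.

**Theorem 4.5.** *Fix one of (T1)–(T3), any $Z$ with $\operatorname{rank}(Z)\le n/2$, an integer $1\le d\le p/64$, and $0<\gamma\le c$. Suppose that*
$$
\log(p/d)\ge CnR(\gamma)\qquad\text{or}\qquad\delta\ge C\bar\delta(\gamma).
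$$
*For every possibly randomized rule with $|\widehat{\mathcal S}|\le d$, there are a model and a $\delta$-contamination for which $\Pr(\mathcal S_0\subseteq\widehat{\mathcal S})\le1/2$. The model satisfies (D2) and the chosen tail condition, with $b=0$, $s\le2$, $\lambda_{\max}(\Gamma)\le2$ and $\min_{j\in\mathcal S_0}|\rho_j|\ge\gamma$. The contamination changes only responses.*

Taking $d\asymp\gamma^{-2}$ and $p\ge d^2$, we see that all three rates in the table are minimax optimal, separately for every such $Z$. Under (T1), for instance, signals of order $n^{-\kappa}$ can be screened when $\log p=o(n^{1-2\kappa})$ and $\delta=o(n^{-\kappa})$. No rule can do so if either quantity is of larger order than the stated power of $n$.

## 5 Concluding Remarks

This paper determines the orders of dimension and contamination that allow sure screening of FEs under a marginal signal condition. In the settings considered, they are the same as for a regression without REs, and they can be attained without estimating any variance component.

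Some limitations remain. As with GT's threshold, our tuning parameters depend on the constants in the assumptions, and we have not studied their practical choice. Outside (T1) and Theorem 4.4, our signal is the whitened cross-moment. It corresponds to GT's signal at $\alpha=0$ for centered covariates, and need not be comparable with theirs at $\alpha>0$. Finally, the computation in Remark 3.1 is polynomial only for $q=O(\log n)$. The statistical guarantees hold for larger $q$, but we do not know whether they can then be attained in polynomial time for every $Z$.

## A Proofs of the Results

We use the Bernstein, Chernoff, bounded differences and Gaussian concentration inequalities in their standard forms (Boucheron et al., 2013).

### A.1 Proof of Proposition 3.1

Here $W_i=I-(a/\ell)\mathbf 1\mathbf 1^\top$, with $a=1-(1+\ell P)^{-1/2}>0$. Add $i\Lambda$ to the first entry of $x_j$ in cluster $i$. This shifts the other whitened entries of that cluster by $-ai\Lambda/\ell$.

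At $\beta_0=\beta_1=0$ and a large fixed $\sigma$, criterion (2) has a negative value that does not depend on $\Lambda$. Since (2) is at least $-\sigma^{-\alpha}$, every minimizer has $\sigma\le\sigma_0$, with $\sigma_0$ free of $\Lambda$.

Suppose $|\beta_1|\ge\gamma$ and $\Lambda$ is large. Residuals of non-first rows in different clusters then differ by at least $\gamma(a\Lambda/\ell-C')-C'$, where $C'$ depends only on the original data. Consequently, for any $\beta_0$, the non-first residuals in all but one cluster have at least half this magnitude. The average in (2) is therefore at most $1/m+1/\ell+o(1)$ as $\Lambda\to\infty$, uniformly over $\beta_0$, $|\beta_1|\ge\gamma$ and $\sigma\le\sigma_0$. For large $\Lambda$, criterion (2) is positive on this set, which thus contains no minimizer. ∎

### A.2 Two Auxiliary Lemmas

For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projection onto the span of the columns of $W$ indexed by $S$.

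**Lemma A.1.** *We have $0\le D(v)\le nB^2$, and changing $t$ rows of $(v,Z)$ changes $D(v)$ by at most $tB^2$. Moreover,*
$$
D(v)=\min_S\{\|(I-\Pi_S)Wv\|^2+B^2|S|\}=\|Wv\|^2-\max_S\{\|\Pi_SWv\|^2-B^2|S|\}.\tag{5}
$$
*Under (D1), if all $|v_k|\le M$, then*
$$
\|\Pi_SWv\|^2\le\ell M^2|S|.\tag{6}
$$

*Proof.* Each loss term in (3) lies in $[0,B^2]$ and depends on one row, and the penalty vanishes at $b=0$. This gives the first two claims. Next,
$$
\min(t^2,B^2)=\min_\xi\{(t-\xi)^2+B^2\mathbf 1\{\xi\ne0\}\}.
$$
Insert this in (3) and minimize over $b$ using (1). We obtain the minimum of $\|W(v-\xi)\|^2+B^2|S|$ over sets $S$ and vectors $\xi$ supported in $S$, which is (5). Finally, $W$ is block diagonal, so vectors in the range of $\Pi_S$ are supported on the at most $|S|$ clusters that meet $S$. This gives (6). ∎

By (5), $D(v)$ depends on $v$ only through $Wv$. Hence $T_j$ is unchanged when $(y,X)$ is replaced by $(y^\circ,X^\circ)$. We make this replacement and omit the circles from now on.

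Call a random vector $\zeta$ *$\omega$-sub-Gaussian* if $E\exp\langle a,\zeta\rangle\le\exp(\omega^2\|a\|^2/2)$ for all $a$. Multiplication by a nonrandom matrix of norm at most one preserves this property. The next lemma combines the usual model-selection bound (Birgé and Massart, 2001) with Gaussian linearization (see Hsu et al., 2012).

**Lemma A.2.** *Let $\zeta$ be $\omega$-sub-Gaussian, and let $Q_S$, $S\subseteq\{1,\dots,n\}$, be nonrandom orthogonal projections of rank at most $|S|$. Let $0<\eta<1$ and $\lambda\ge4\omega^2\log(2/\eta)$. Then $G=\max_S\{\|Q_S\zeta\|^2-\lambda|S|\}$ satisfies*
$$
EG\le4\omega^2\eta n,\qquad\Pr(G>8\omega^2\eta n)\le\exp(-\eta n).
$$

*Proof.* For an independent standard normal vector $g$,
$$
E\exp\frac{\|Q_S\zeta\|^2}{4\omega^2}=E\exp\frac{\langle Q_Sg,\zeta\rangle}{\sqrt2\,\omega}\le E\exp\frac{\|Q_Sg\|^2}{4}\le2^{|S|/2}.
$$
Summing over $S$ gives $E\exp\{G/(4\omega^2)\}\le\sum_S\eta^{|S|}\le\exp(\eta n)$. The claims follow from the Jensen and Markov inequalities. ∎

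### A.3 Proof of Theorem 4.1

Fix $j$, and write $x=x_j$, $\theta=\theta_j$ and $e=y-\theta x$. By (T1), the triples $(Z,e,x)$ and $(Z,e,-x)$ have the same law.

**Proof of Part (a).** The symmetry in (T1) gives $E\langle Wx,W(X\beta-\theta x)\rangle=0$, which is $\rho_j=\theta\Gamma_{jj}$.

Let $W^*$ denote $W$ at the oracle proxy. GT's population criterion is the expected average of a function of the entries of $W^*e+(\theta-\beta_1)W^*x-\beta_0\mathbf 1$. The law of this vector is unchanged under $\beta_1\mapsto2\theta-\beta_1$. A unique minimizing slope must therefore equal $\theta$.

**Proof of Part (b).** *Step 1.* We claim that for every $a>0$ there is $\lambda$, depending only on $a,\varphi,\ell$, such that every random set $U$ satisfies
$$
E\|\Pi_UWx\|^2\le an+\lambda E|U|.\tag{7}
$$
Choose $M$ with $\varphi(M)\le a/4$, and let $\bar x_k=x_k\mathbf 1\{|x_k|\le M\}$. Then
$$
E\|\Pi_UWx\|^2\le an/2+2E\|\Pi_UW\bar x\|^2.
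$$
Under (D1), apply (6). Under (D2), the entries of $\bar x$ are independent, symmetric and bounded by $M$, so $W\bar x$ is $M$-sub-Gaussian. Lemma A.2, with $\eta$ chosen so that $16M^2\eta\le a$, then gives (7).

*Step 2.* We choose the constants. Apply Step 1 with $a=\iota^2/(288K^2)$, and take $\vartheta>0$ with $18\lambda\vartheta^2K^2\le a$. Put $h=\vartheta B$.

Since $\rho_j^2\le\Gamma_{jj}\,\beta^\top\Gamma\beta\le\Gamma_{jj}K^2$, we have $|\theta|\le K/\sqrt\iota$. It follows that $\Pr(|e_k|>t)\le\varphi(t/2)+C/t^2$. Hence $E\min(e_k^2/B^2,1)\to0$ as $B\to\infty$, uniformly in $j$ and $k$. We fix a constant $B$ so large that
$$
h\ge\max(1,K/\sqrt\iota),\qquad 2E\min(e_k^2,B^2)\le h^2K^2\quad\text{for all }k.\tag{8}
$$

*Step 3.* Fix $t\in[0,2h]$ and let $v=e+tx$. Let $S$ be the first minimizer in (5) in some fixed order, and put $r_t=(I-\Pi_S)Wv$. We show that
$$
|E\langle Wx,r_t\rangle-tn\Gamma_{jj}|\le\iota hn/2.\tag{9}
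$$
Let $O=\{k:|e_k|>B\}$, and let $\bar e$ be $e$ with its entries in $O$ set to zero. Put
$$
v'=\bar e+tx,\qquad U=S\cup O,\qquad H=\|Wv'\|^2+B^2|O|.
$$
By (8), $EH\le2\sum_kE\min(e_k^2,B^2)+8h^2K^2n\le9h^2K^2n$.

Comparing $S$ with $O$ in (5) gives $\|r_t\|^2+B^2|S|\le H$. Therefore $\|r_t-Wv'\|\le2\sqrt H$ and $|U|\le2H/B^2$. In particular $E|U|\le18\vartheta^2K^2n$, and (7) yields $E\|\Pi_UWx\|^2\le2an$.

The vector $r_t-Wv'=W(e-\bar e)-\Pi_SWv$ lies in the range of $\Pi_U$. By the Cauchy–Schwarz inequality,
$$
|E\langle Wx,r_t-Wv'\rangle|=|E\langle\Pi_UWx,r_t-Wv'\rangle|\le\sqrt{2an}\cdot6hK\sqrt n=\iota hn/2.
$$
By symmetry $E\langle Wx,W\bar e\rangle=0$, so $E\langle Wx,Wv'\rangle=tn\Gamma_{jj}$. This proves (9).

*Step 4.* By (5), the map $t\mapsto D(e+tx)$ is a minimum of finitely many quadratics. It is thus locally Lipschitz, with derivative $2\langle Wx,r_t\rangle$ at all but finitely many $t$. This derivative is bounded by the integrable variable $2B\sqrt n\|x\|$. The function $g(t)=ED(e+tx)$ is even, so Fubini's theorem gives
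$$
4nh\,ET_j=g(h+\theta)-g(h-\theta)=2\int_{h-\theta}^{h+\theta}E\langle Wx,r_t\rangle\,dt.
$$
The range of integration lies in $[0,2h]$, and $2\int_{h-\theta}^{h+\theta}tn\Gamma_{jj}\,dt=4nh\rho_j$. By (9), $|ET_j-\rho_j|\le\iota|\theta|/2\le|\rho_j|/2$. ∎

### A.4 Proof of Theorem 4.2

We show below that, for each $j$,
$$
\Pr\big(|T_j-\rho_j|>|\rho_j|/2+\gamma/16\big)\le C\exp\{-cnR(\gamma)\}.\tag{10}
$$

**Parts (a) and (b) follow from (10).** A $\delta$-contamination changes at most $3\delta n$ rows of $(y,x_j,Z)$. By Lemma A.1,
$$
|\widehat T_j-T_j|\le3\delta B^2/(2h)\le\gamma/16
$$
when $\delta\le c\bar\delta(\gamma)$. Outside the event in (10), every contamination therefore satisfies $|\widehat T_j-\rho_j|\le|\rho_j|/2+\gamma/8$. Then $|\rho_j|\ge\gamma$ implies $j\in\widehat{\mathcal S}(\gamma)$, and $j\in\widehat{\mathcal S}(\gamma)$ implies $|\rho_j|\ge\gamma/12$. A union bound over $\mathcal S_0$ proves (a). A union bound over all $j$ proves (b), because
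$$
\sum_j\rho_j^2=\|\Gamma\beta\|^2\le\lambda_{\max}(\Gamma)\,\beta^\top\Gamma\beta\le K^2\lambda_{\max}(\Gamma).
$$

**Proof of (10) under (T1).** Take $B$ and $h$ from Theorem 4.1. The statistic $T_j$ is a function of independent units, namely clusters under (D1) and rows under (D2). Changing a unit of $t\le\ell$ rows changes $T_j$ by at most $tB^2/(2nh)$. The bounded differences inequality gives $\Pr(|T_j-ET_j|>\gamma/16)\le2\exp(-cn\gamma^2)$. Theorem 4.1(b) now yields (10).

**Proof of (10) under (T2) or (T3).** Take $h=1$, and let $v$ be either of $y\pm x_j$.

*Step 1: truncation.* Let $0<\eta\le1/4$ and $0<L\le\eta n$. Put $M=C_0\sqrt{\log(1/\eta)}$ under (T2), with $C_0$ a large constant, and $M=2K\eta^{-1/\nu}$ under (T3). Note that $\eta M^2\le C$. With $\bar v_k=v_k\mathbf 1\{|v_k|\le M\}$, we have
$$
E(v_k-\bar v_k)^2\le\eta M^2,\qquad E\bar v_k^4\le C+\eta M^4,\qquad\Pr(|\bar v_k|>t)\le\exp(1-t^2/\omega^2),\tag{11}
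$$
where $\omega^2=CM^2/\log(1/\eta)$.

Under (T2), these bounds follow from $E\exp\{v_k^2/(4K^2)\}\le2$. Under (T3), the first two follow from $E|v_k|^\nu\le(2K)^\nu$. For the third, the inequality $\log(1/\eta)\le(\nu/2)\eta^{-2/\nu}$ allows us to take $\omega^2\ge\max\{4K^2,M^2/\log(1/\eta)\}$. Only $2K\le t\le M$ needs checking. Concavity in $t^2$ gives
$$
\nu\log\frac t{2K}\ge\frac{t^2-4K^2}{M^2}\log\frac1\eta\ge\frac{t^2}{\omega^2}-1,
$$
and Markov's inequality finishes the argument.

Set $B^2=C_1M^2$ for a large constant $C_1\ge\ell$, and put $\Delta=\sqrt{nL}+n\eta M^2$. Note that $\Delta\le Cn$. Call a quantity *negligible* if its absolute value is at most $C\Delta$ outside an event of probability $C\exp(-cL)$. We show that $D(v)-E\|Wv\|^2$ is negligible.

We will use one consequence of Bernstein's inequality several times. A sum of independent centered terms, each bounded by $CM^2$ and with total variance at most $Cn(1+\eta M^4)$, is negligible. Indeed, $\sqrt{n(1+\eta M^4)L}+M^2L\le2\Delta$.

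By (11), $\Pr(|v_k|>M)\le\eta$. Chernoff's inequality shows that $v$ and $\bar v$ differ in at most $2\eta n$ entries, except with probability $\exp\{-\eta n/(3\ell)\}$. By Lemma A.1, $D(v)-D(\bar v)$ is negligible.

*Step 2: the case (D1).* By (5) and (6), $D(\bar v)=\sum_i\|W_i\bar v_i\|^2$, where $\bar v_i$ is the part of $\bar v$ in cluster $i$. Its deviation from its mean is negligible by Bernstein's inequality.

Whenever $v_i\ne\bar v_i$, we have $\|\bar v_i\|\le\sqrt\ell M\le\sqrt\ell\|v_i-\bar v_i\|$. Hence
$$
\big|\|W_iv_i\|^2-\|W_i\bar v_i\|^2\big|\le(1+2\sqrt\ell)\|v_i-\bar v_i\|^2.
$$
By (11), $|E\|Wv\|^2-E\|W\bar v\|^2|\le Cn\eta M^2$. This completes the case.

*Step 3: the case (D2).* Put $\mu=E\bar v$ and $\zeta=\bar v-\mu$. Since $Ev=0$, (11) gives $|\mu_k|\le\eta M$. The entries of $\zeta$ are independent, centered and bounded by $2M$. The tail bound in (11) shows that $\zeta$ is $C\omega$-sub-Gaussian (Vershynin, 2018, Sections 2.5–2.6). By (5),
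$$
0\le\|W\bar v\|^2-D(\bar v)\le2\|\mu\|^2+2\max_S\{\|\Pi_SW\zeta\|^2-B^2|S|/2\}.
$$
Since $\omega^2\log(2/\eta)\le CM^2$, Lemma A.2 applies when $C_1$ is large. It shows that the right side is negligible. We also have
$$
\big|\|W\bar v\|^2-\|W\zeta\|^2\big|\le\|\mu\|(\|\bar v\|+\|\zeta\|)\le3n\eta M^2,
$$
$$
0\le E\|Wv\|^2-E\|W\zeta\|^2=\sum_k(W^2)_{kk}\{E(v_k-\bar v_k)^2+\mu_k^2\}\le2n\eta M^2.
$$
It remains to treat
$$
\|W\zeta\|^2-E\|W\zeta\|^2=\sum_k(W^2)_{kk}(\zeta_k^2-E\zeta_k^2)+\zeta^\top F\zeta,
$$
where $F$ is $W^2$ with its diagonal set to zero. The first term is negligible by Bernstein's inequality. Both $W^2$ and its diagonal part lie between $0$ and $I$, so $\|F\|\le1$.

For the second term, we use Theorem 1 of de la Peña and Montgomery-Smith (1995). For a vector $\zeta$ with independent entries, an independent copy $\zeta'$, and a matrix $F$ with zero diagonal, it gives
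$$
\Pr(|\zeta^\top F\zeta|\ge t)\le C\Pr(C|\zeta^\top F\zeta'|\ge t)\quad\text{for all }t>0,
$$
with $C$ universal. It therefore suffices to show that $\langle\zeta,w\rangle$ is negligible, where $w=F\zeta'$.

Let $S=\{k:|w_k|>B\}$. The vector $w$ is $C\omega$-sub-Gaussian. Lemma A.2 with coordinate projections gives, except with probability $\exp(-\eta n)$,
$$
\tfrac12\sum_{k\in S}w_k^2\le\sum_{k\in S}(w_k^2-B^2/2)\le Cn\eta M^2.
$$
Thus $\sum_{k\in S}|\zeta_kw_k|\le(2M/B)\sum_{k\in S}w_k^2$ is negligible.

By Bernstein's inequality, $\|w\|^2\le\|\zeta'\|^2\le Cn$ except with probability $C\exp(-cL)$. Conditionally on such a $\zeta'$, the terms $\zeta_kw_k$ with $k\notin S$ are independent, centered and bounded by $2MB$, with total variance at most $Cn$. Their sum is negligible as well. This completes the case.

*Step 4: conclusion.* Since $E[u\mid X,Z]=0$, we have $E\|W(y+x_j)\|^2-E\|W(y-x_j)\|^2=4n\rho_j$. Therefore
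$$
|T_j-\rho_j|\le C(\sqrt{L/n}+\eta M^2)
$$
except with probability $C\exp(-cL)$. Choose $\eta=c_0\bar\delta(\gamma)$ and $L=c_0nR(\gamma)$. Then $\sqrt{L/n}\le\sqrt{c_0}\,\gamma$. Further, $\eta M^2\le Cc_0\log(1/c_0)\gamma$ under (T2), and $\eta M^2=4K^2c_0^{1-2/\nu}\gamma$ under (T3). A small constant $c_0$ gives (10), and the resulting $B^2$ is of order $\gamma/\bar\delta(\gamma)$. ∎

### A.5 Proof of Theorem 4.3

Write $\rho_j(P)=n^{-1}E[x_j^\top W_P^2X\beta]$. The resolvent identity gives $\|W_P^2-W_{P^*}^2\|\le K^2\|P-P^*\|$, and hence $|\rho_j(P)-\rho_j(P^*)|\le K^4\|P-P^*\|$. Some $P\in\mathcal P$ therefore has $\min_{j\in\mathcal S_0}|\rho_j(P)|\ge\gamma/2$. Theorem 4.2(a) proves Part (a).

For Part (b), apply Theorem 4.2(b) to each $P\in\mathcal P$. With the stated probability, every $j\in\widehat{\mathcal S}^{\cup}$ has $\max_{P\in\mathcal P}|\rho_j(P)|\ge\gamma/24$. It suffices to show that $\sum_j\max_{P\in\mathcal P}\rho_j(P)^2\le C\lambda_{\max}(\Sigma^*)$.

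Put $f_j(Q)=\rho_j(QQ^\top)$ on the cube $\mathcal Q=[-\sqrt K,\sqrt K]^{q\times q}$, which contains $P^{1/2}$ for all $P\in\mathcal P$. Let $\partial$ be any partial derivative in $Q$ of order between $0$ and $q^2$. On $\mathcal Q$ we have $\|\partial(I+Z_iQQ^\top Z_i^\top)^{-1}\|\le C$. For every unit vector $a\in\mathbb R^p$, it follows that
$$
\Big|\sum_ja_j\,\partial f_j(Q)\Big|\le\frac Cn E\big[\|Xa\|\,\|X\beta\|\big]\le C\sqrt{\lambda_{\max}(\Sigma^*)},
$$
where we used $n^{-1}EX^\top X\preceq(1+K^3)\Sigma^*$. Thus $\sum_j|\partial f_j(Q)|^2\le C\lambda_{\max}(\Sigma^*)$ on $\mathcal Q$.

The order $q^2$ exceeds half the dimension of $\mathcal Q$, so the Sobolev inequality gives $\sup_{\mathcal Q}f_j^2\le C\sum_\partial\int_{\mathcal Q}|\partial f_j|^2$. Summing over $j$ completes the proof. ∎

### A.6 Proof of Theorem 4.4

With $\theta_j=(\Sigma\beta)_j$, the vector $x_j$ is independent of $(u,X\beta-\theta_jx_j)$, so the symmetry in (T1) holds. Also $\Gamma_{jj}\ge\iota$ and $\beta^\top\Gamma\beta\le n^{-1}E\|Wy\|^2\le K^2$.

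Section A.3 now applies with two changes. First, (7) follows directly from Lemma A.2, since $Wx$ is $K$-sub-Gaussian. Second, we take $O=\emptyset$ in Step 3 and drop the second requirement in (8). This is allowed because $\operatorname{Cov}(We)\preceq\operatorname{Cov}(Wy)$ gives $EH\le nK^2(1+4h^2)\le9h^2K^2n$. The conclusions of Theorem 4.1 follow.

For concentration, let $v=y\pm hx_j$ and $f=\sqrt{D(v)}$. By (5), $f$ is a $1$-Lipschitz function of the Gaussian vector $Wv$, whose covariance has norm at most $C$. Hence $Ef\le C\sqrt n$, $\operatorname{Var}f\le C$, and $\Pr(|f-Ef|>t)\le2\exp(-ct^2)$. We have
$$
|f^2-Ef^2|\le|f-Ef|\,(|f-Ef|+2Ef)+\operatorname{Var}f.
$$
Take $t$ to be a small multiple of $\gamma\sqrt n$. If $n\gamma^2$ exceeds a large constant, we obtain $\Pr(|T_j-ET_j|>\gamma/16)\le C\exp(-cn\gamma^2)$. Otherwise this bound is trivial after enlarging $C$. This proves (10), and the conclusions of Theorem 4.2 follow as in Section A.4. ∎

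### A.7 Proof of Theorem 4.5

We take $A=0$, $b=0$, independent standard normal errors, and independent rows of $X$ with common covariance $\Sigma$. Then $\Gamma=a\Sigma$ with $a\in[1/2,1]$.

*Reduction.* We construct laws $\mathbb P_J$, for at least $p/4$ indices $J$, such that $J$ is active under $\mathbb P_J$. We also construct a reference law $\mathbb P_0$. Since $|\widehat{\mathcal S}|\le d$, some such $J$ has $\mathbb P_0(J\in\widehat{\mathcal S})\le4d/p\le1/16$. For this $J$, either of the following conditions gives the conclusion.

1. The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_J\|\mathbb P_0)<\frac16\log(p/d)$. Indeed, $\mathbb P_J(J\in\widehat{\mathcal S})>1/2$ would give, by data processing,
$$
\mathrm{KL}(\mathbb P_J\|\mathbb P_0)\ge\tfrac12\log\frac p{4d}-\log2\ge\tfrac16\log\frac pd.
$$
2. The two laws have a coupling with the same $X$ in which the expected number of differing responses is at most $\delta n/4$. The adversary then substitutes the reference responses whenever at most $\delta n$ of them differ. By Markov's inequality, $J$ is retained with probability at most $1/16+1/4$.

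*First family.* Let $X$ have independent standard normal entries. Under $\mathbb P_J$, set $\beta_J=2\gamma$ and all other coefficients to zero. Under $\mathbb P_0$, set $\beta=0$. Each $\mathbb P_J$ satisfies (T1)–(T3), with $\rho_J\ge\gamma$ and $\mathrm{KL}(\mathbb P_J\|\mathbb P_0)=2n\gamma^2$.

The total variation distance between $N(2\gamma x,1)$ and $N(0,1)$ is at most $\gamma|x|$. Coupling each response maximally, given $X$, gives at most $n\gamma$ differences in expectation. This proves the theorem when $\log(p/d)\ge Cn\gamma^2$, and under (T1) when $\delta\ge C\bar\delta(\gamma)$.

*Second family.* Put $\eta=2\bar\delta(\gamma)$. Let $M=\sqrt{\log(1/\eta)}$ under (T2), and $M=\eta^{-1/\nu}$ under (T3). For $\gamma\le c$, we have $\eta\le1/2$ and $\gamma\le\eta M^2\le1$.

In each row, draw independently a Bernoulli$(\eta)$ variable $\xi$, uniform signs $\tau_0,\tau_1,\dots$, and standard normal variables $g_1,g_2,\dots$. For $l\le p/2$, let covariates $2l-1$ and $2l$ equal $g_l-M\xi\tau_l$ and $g_l+M\xi\tau_l$. If $p$ is odd, let the last covariate be an independent standard normal variable.

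For $J=2l$, take $\beta_J=1$, $\beta_{J-1}=-1$ and all other coefficients zero. The response is then $2M\xi\tau_l$ plus noise. The tail condition holds because $E\exp(M^2\xi)\le2$ under (T2) and $E(M\xi)^\nu=1$ under (T3). The matrix $\Sigma$ is block diagonal with eigenvalues at most $2$, and both active covariates have $|\rho_j|=2a\eta M^2\ge\gamma$.

Under $\mathbb P_0$, let the response be $2M\xi\tau_0$ plus the same noise. The two responses differ only when $\xi=1$, so the expected number of differences is at most $\eta n$. Given $\xi$ and $(g_l,\tau_l)_{l\ge1}$, the ratio of the response densities under $\mathbb P_J$ and $\mathbb P_0$ is at most $2^\xi$. Hence $\mathrm{KL}(\mathbb P_J\|\mathbb P_0)\le n\eta\log2$. This proves the theorem under (T2) and (T3) when $\delta\ge C\bar\delta(\gamma)$ or $\log(p/d)\ge Cn\bar\delta(\gamma)$.

Since $R(\gamma)=\min\{\gamma^2,\bar\delta(\gamma)\}$, the two families cover all cases. ∎

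## References

Agostinelli, C. and Yohai, V. J. (2016). Composite robust estimators for linear mixed models. *J. Amer. Statist. Assoc.*, 111, 1764–1774.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.*, 37, 311–331.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3, 203–268.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bratsberg, A., Thoresen, M. and Ghosh, A. (2022). Exponential consistency of M-estimators in generalized linear mixed models. arXiv:2207.12480.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46, 1932–1960.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23, 806–816.

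Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space (with discussion). *J. R. Stat. Soc. B*, 70, 849–911.

Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. *Ann. Statist.*, 40, 2043–2068.

Fellner, W. H. (1986). Robust estimation of variance components. *Technometrics*, 28, 51–60.

Gather, U. and Guddat, C. (2008). Contribution to the discussion of Fan and Lv (2008). *J. R. Stat. Soc. B*, 70.

Ghosh, A., Ponzi, E., Sandanger, T. and Thoresen, M. (2023). Robust sure independence screening for nonpolynomial dimensional generalized linear models. *Scand. J. Stat.*, 50, 1232–1262.

Ghosh, A. and Thoresen, M. (2021). A robust variable screening procedure for ultra-high dimensional data. *Stat. Methods Med. Res.*, 30, 1816–1832.

Ghosh, A. and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

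Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics*, 28, 81–124.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, no. 52.

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics*, 38, 963–974.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.*, 40, 1846–1877.

Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: A quasi-likelihood approach. *J. Amer. Statist. Assoc.*, 117, 1835–1846.

Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electron. J. Stat.*, 12, 1429–1467.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 49, 393–410.

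Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 52. arXiv:2209.13485.

Raymaekers, J. and Rousseeuw, P. J. (2024). The cellwise minimum covariance determinant estimator. *J. Amer. Statist. Assoc.*, 119, 2610–2621.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.*, 106, 626–639.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zheng, P., Barber, R., Sorensen, R. J. D., Murray, C. J. L. and Aravkin, A. Y. (2021). Trimmed constrained mixed effects models: Formulations and algorithms. *J. Comput. Graph. Statist.*, 30, 544–556.
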